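# Noiseless Compressive Mechanism: Basis Pursuit Itself Preserves Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressive mechanism of Li, Zhang, Winslett and Yang publishes a database of $n$ entries in three steps. It takes $k$ random linear samples, adds noise to them, and decodes. Its privacy is credited entirely to the second step. We ask what happens when that step is deleted.

We prove that Gaussian sampling followed by $\ell_1$ minimization, with the matrix kept secret and nothing added, is already $(\epsilon,\delta)$-differentially private on databases that are not too sparse. It suffices that the coefficients beyond the Donoho–Tanner sparsity threshold have Euclidean norm of order $\sqrt{k\log(n/\delta)}/\epsilon$, provided that this threshold is at least of order $\log(n/\delta)$. Neither the threshold nor the order of the norm can be improved. The phase transition for exact recovery is therefore also a phase transition for privacy. In contrast, $\ell_p$ minimization gives no privacy for any $1<p<\infty$. The proof rests on a closed formula for the joint law of the $\ell_1$ minimizer and its dual certificate.

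## 1 Introduction

> *The secret of being a bore is to tell everything.*
>
> Voltaire

Large statistical databases are often stored in compressed form, and what is later decoded differs from the original. Differential privacy [2, 3] also requires a published database to differ from the original, in a random way that conceals each individual. The two kinds of error are normally treated separately. Compression error is counted as a loss, and privacy is obtained with further noise.

The *compressive mechanism* of Li, Zhang, Winslett and Yang [1] is a clear instance. It multiplies a database $D\in\mathbb R^n$ by a random $k\times n$ matrix, adds Laplacian noise to the product, and publishes a reconstruction $D^*$ in a sparse basis. Its privacy proof holds for each fixed matrix. Yet the matrix is not part of the output, and it makes $D^*$ random whenever recovery is inexact. This suggests a question:

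*Is compressive sensing differentially private with no noise at all?*

Some random sketches are known to be private by themselves [5, 8]. Those results do not answer the question. The decoder uses the secret matrix a second time, with the purpose of undoing the randomization, so its output is not a post-processing of the sketch. The danger is real. A sufficiently sparse database is returned exactly, and the least-squares decoder violates privacy on every nonzero database.

We show that for the standard $\ell_1$ decoder, *basis pursuit*, the answer is yes as soon as the database has enough weight beyond the sparsity that can be recovered. Let $S_0$ be the sparsity at which exact recovery from $k$ Gaussian samples breaks down, and let $\sigma_S$ be the Euclidean norm of all but the $S$ largest coefficients. When $S_0$ is at least of order $\log(n/\delta)$, our results are as follows.

- For $S$ slightly above $S_0$, the output is $(\epsilon,\delta)$-private whenever $\sigma_S\ge C\sqrt{k\log(n/\delta)}/\epsilon$. This order is optimal.
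- For $S$ slightly below $S_0$, the error is $O(\sigma_S)$, and no lower bound on $\sigma_S$ implies privacy.
- Appending fixed public entries to the database makes the procedure private on all inputs, still without noise.

Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Section 5 contains the main results. Section 6 extends them to arbitrary databases, and Section 7 lists open questions. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Differential Privacy

Privacy from a secret Gaussian matrix was studied by Zhou, Ligett and Wasserman [4]. Blocki, Blum, Datta and Sheffet [5], whose title ours echoes, proved that the sketch $\Phi X$ of a data matrix is private when $X$ has large singular values. Their bounds were refined in [6, 7]. There are related results for the Flajolet–Martin sketch [8], the Count Sketch [9] and sparse regression sketches [10]. These works analyze the release of the sketch. A Gaussian sketch of a single vector, released without its matrix, carries only the norm of that vector. To our knowledge, no noise-free privacy guarantee was known for the reconstruction produced by basis pursuit.

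Mechanisms that project and then decode, such as those of [1] and Nikolov [11], obtain privacy from added noise. So does the recent study of the Lasso by Sakata and Tanzawa [12].

We borrow three ideas from this literature. Proving privacy by a change of variables in optimality conditions goes back to objective perturbation [13]. Padding an input so that a sketch becomes private appears in [6, 8]. Testing whether padding is needed follows [6, 14].

### 2.2 Compressive Sensing

The threshold for exact recovery is due to Donoho and Tanner [15]. The formula we use comes from [16, 17, 18], as does the choice of subgradient in Appendix F. Wojtaszczyk [19] proved that basis pursuit has error $O(\sigma_S)$ with high probability when $k\ge CS\log(en/S)$ for a large constant $C$. Our Lemma 5 carries that bound up to the threshold.

The idea that $\ell_1$ methods behave like soft thresholding in Gaussian noise is due to Donoho, Maleki and Montanari [20], and was made rigorous in [21, 22, 23]. These results describe quantities such as the risk and the empirical distribution of the coordinates. Privacy requires a comparison of the probabilities of all events, which they do not provide.

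Exact laws are known for the Lasso with a fixed matrix and random noise [24, 25]. Like Zhou [24], we study the minimizer together with its subgradient. In our setting there is no noise, and the matrix is the only source of randomness.

## 3 Preliminaries

### 3.1 Notation

Throughout, $1\le k\le n-2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. We put
$$d=n-k,\qquad L=\ln(n/\delta).$$
An unmarked norm is Euclidean. For an index set $T$, the symbols $x_T$ and $A_T$ denote the corresponding entries of a vector and columns of a matrix. For an integer $S$, the vector $x_S$ keeps the $S$ entries of $x$ of largest modulus and sets the others to zero. The *tail*
$$\sigma_S(x)=\|x-x_S\|$$
is a 1-Lipschitz function of $x$. We call $x$ *generic* if it has no zero entry.

The letter $G$ denotes a standard Gaussian scalar or vector, and $\varphi$ is the standard Gaussian density on $\mathbb R^n$. The constants $c,C$ are absolute, $C_\eta$ depends only on $\eta$, and all may change from line to line.

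We use Hoeffding's inequality for bounded and for sub-Gaussian summands. We also use Gaussian concentration: if $f$ is 1-Lipschitz, then $\operatorname{Var}f(G)\le1$ and $\Pr(|f(G)-\mathbb Ef(G)|>t)\le2e^{-t^2/2}$. See [26].

### 3.2 Compressive Sensing

A database is a vector $D=\Psi x\in\mathbb R^n$, where $\Psi$ is a public orthonormal basis. If $\Phi\in\mathbb R^{k\times n}$ has independent standard Gaussian entries, then so does $A=\Phi\Psi$. Basis pursuit returns
$$z=\arg\min\{\|w\|_1:\ Aw=Ax\}.$$
The following facts are standard.

**Lemma 1.** *For almost every $A$, the minimizer $z$ is unique for all $x$ and depends continuously on $x$. If $x$ is generic, then almost surely the support $T$ of $z$ has exactly $k$ elements. Moreover, with $s=\operatorname{sign}(z_T)$, the row space of $A$ contains a unique vector $v$ with $v_T=s$, and $\|v_{T^c}\|_\infty<1$.*

**Proof:** Appendix A. □

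We call $v$ the *certificate*. The number of samples at which exact recovery of an $S$-sparse vector sets in [15, 16, 17, 18] is
$$k^*(S)=\inf_{t\ge0}\big\{S(1+t^2)+(n-S)\,r(t)\big\},\qquad r(t)=\mathbb E(|G|-t)_+^2 .$$
Since $r(t)\le e^{-t^2/2}$, the choices $t=0$ and $t^2=2\ln(n/S)$ give
$$S\le k^*(S)\le\min\{n,\ 2S\ln(en/S)\}.\tag{1}$$

### 3.3 Differential Privacy

As in [1], two databases are *neighbors* if $\|D-D'\|_1\le1$. Their coefficient vectors then satisfy $\|x-x'\|\le1$, whatever the basis.

**Definition 1.** A mechanism $\mathcal K$ is *$(\epsilon,\delta)$-private at $D$* if, for every neighbor $D'$ and every Borel set $E$,
$$\Pr(\mathcal K(D)\in E)\le e^\epsilon\Pr(\mathcal K(D')\in E)+\delta,$$
and the same holds with $D$ and $D'$ exchanged. It is *$(\epsilon,\delta)$-differentially private* [3] if it is private at every $D$.

## 4 Problem Definition

We want to determine the databases at which ordinary compressive sensing is private. The adversary knows $\Psi$, $k$, the decoder and both candidate databases, and sees the whole reconstruction. Only $\Phi$ is hidden. The data are not assumed to be random.

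A condition on the data is unavoidable, because exact recovery excludes privacy. The natural condition is a lower bound on a tail $\sigma_S(x)$. The problem is to find the values of $S$ for which such a bound suffices, and how large the bound must be. Table 1 summarizes the resulting guarantees.

**Table 1.** Guarantees for the identity query with $k=\Theta(S\log(en/S)+L)$ samples.

| Mechanism | Added noise | Privacy | Order of error |
|---|---|---|---|
| Compressive mechanism [1] | Laplacian | $(\epsilon,0)$, all inputs | $\lVert x-x_S\rVert_1/\sqrt S+k/\epsilon$ |
| Secret Gaussian sketch [5] | none | $(\epsilon,\delta)$, large norm | no reconstruction |
| Section 5 | none | $(\epsilon,\delta)$, large tail | $\sigma_S(x)$ |
| Section 6 | none | $(\epsilon,\delta)$, all inputs | $\sigma_S(x)+\sqrt{kL}/\epsilon$ |

**Example 1.** Suppose the sorted coefficients have moduli $Mi^{-1/p}$ with $0<p<1$, the model case of a compressible database in [1]. Then $\sigma_S(x)$ has order $MS^{1/2-1/p}$ for $1\le S\le n/2$. For a histogram of fixed shape, $M$ is proportional to the population. As the population grows, the relative error of compressive sensing stays the same, while our results give $\epsilon=O(1/M)$.

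## 5 Noiseless Compressive Mechanism

### 5.1 Mechanism Design

Algorithm 1 is the mechanism of [1] with a Gaussian matrix, the $\ell_1$ decoder, and no noise step. It has no privacy parameter.

**Algorithm 1: Noiseless Compressive Mechanism**

**Input:** a database $D$, a basis $\Psi$ and a sample size $k$.

1. Draw $\Phi\in\mathbb R^{k\times n}$ with independent standard Gaussian entries.
2. Compute the samples $\Phi D$.
3. Let $z$ minimize $\|z\|_1$ subject to $\Phi\Psi z=\Phi D$.
4. Discard $\Phi$ and the samples, and publish $D^*=\Psi z$.

### 5.2 Analysis

We first find the law of the output. Let $x$ be generic, take $z,T,s,v$ from Lemma 1, and put
$$h=z-x,\qquad b=x_{T^c},\qquad u=v_{T^c},\qquad J=k\|b\|^2+\langle s,h_T\rangle^2 .$$
The error $h$ lies in the kernel of $A$ and $v$ lies in its row space. Hence
$$\langle h,v\rangle=0,\qquad\text{or equivalently}\qquad\langle x,v\rangle=\|z\|_1.\tag{2}$$
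Given $z$, this confines $u$ to the hyperplane $H=\{u:\langle b,u\rangle=\langle s,h_T\rangle\}$. Let $\nu$ be surface measure on $H$ divided by $\|b\|$.

**Lemma 2 (exact law).** *For each support $T$ and sign vector $s$, the law of $(z_T,u)$, restricted to the event that this support and these signs occur, is*
$$\frac{\Gamma(\frac{k+1}2)\,\Gamma(\frac{d+1}2)}{\pi^{n/2}}\cdot\frac{J}{\|h\|^{k+1}\,\|v\|^{d+1}}\;dz_T\,\nu(du)$$
*on the set where $\operatorname{sign}(z_T)=s$ and $\|u\|_\infty<1$.*

**Proof:** Appendix B. □

This formula lets us identify a vector that plays the role of noise. For the analysis only, draw independent chi variables $\chi$ and $\chi'$ with $k+1$ and $d+1$ degrees of freedom, and set
$$\alpha=\chi/\|h\|,\qquad\lambda=\chi'/\|v\|,\qquad g=\alpha h+\lambda v .$$
Since $\alpha x+g=\alpha z+\lambda v$, the output $z$ is exactly the soft thresholding of $x+g/\alpha$ at level $\lambda/\alpha$. Likewise $v=V(g)$, where $V(w)$ is obtained by clipping each entry of $(\alpha x+w)/\lambda$ to $[-1,1]$. The next lemma says that, up to a small shift, $g$ avoids every event that is very unlikely for a Gaussian vector.

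**Lemma 3 (comparison).** *There is a random vector $\tilde g$ with $\|\tilde g-g\|\le1$, $\tilde g_{T^c}=g_{T^c}$ and $V(\tilde g)=v$ such that, for every Borel set $\mathcal B$,*
$$\Pr\big((\alpha,\lambda,\tilde g)\in\mathcal B\big)\le e^{-n}+Cn^5\sup_{\alpha_0,\lambda_0>0}\Pr\big((\alpha_0,\lambda_0,G)\in\mathcal B\big).$$

**Proof:** Appendix C. □

Lemma 3 loses a polynomial factor, so it serves only to discard rare events. Privacy needs a further argument, because by (2) the pairs $(z,v)$ for two neighboring inputs generally lie on different hypersurfaces. We keep $z$ fixed and move the unpublished certificate from one hypersurface to the other. Beyond the recovery threshold, enough of the weight of $x$ lies outside $T$ for a small move to suffice.

**Lemma 4 (privacy).** *Let $0<\eta<1$, and suppose that $k\le(1-\eta)k^*(S)$ and $S\ge C_\eta L$. Algorithm 1 is $(\epsilon,\delta)$-private at every $D=\Psi x$ with*
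$$\sigma_S(x)\ge C_\eta\sqrt{(k+L)L}\,/\,\epsilon .$$
*This remains true if neighbors are defined by $\|D-D'\|_2\le1$.*

**Proof:** Appendix E. □

**Lemma 5 (utility).** *Let $0<\eta<1$, and suppose that $k^*(S)\le(1-\eta)k$ and $k\ge C_\eta L$. For each $D=\Psi x$, with probability at least $1-\delta$,*
$$\|D-D^*\|\le C_\eta\,\sigma_S(x).$$

**Proof:** Appendix F. □

Together, Lemmas 4 and 5 give the main theorem.

**Theorem 1.** *Let $0<\eta<1$ and $k,S_+\ge C_\eta L$. Suppose that $S_-$ and $S_+$ lie on either side of the recovery threshold, in the sense that*
$$k^*(S_-)\le(1-\eta)k,\qquad k\le(1-\eta)k^*(S_+).$$
*In every orthonormal basis, Algorithm 1 has error at most $C_\eta\sigma_{S_-}(x)$ with probability at least $1-\delta$. It is $(\epsilon,\delta)$-private at every database with*
$$\sigma_{S_+}(x)\ge C_\eta\frac{\sqrt{k\ln(n/\delta)}}{\epsilon}.$$

Neither the location of the tail nor its required size can be improved.

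**Theorem 2.** *Let $\Psi$ be the standard basis and let $\delta\le\epsilon^2/n$.*

*(a) If $k\ge C_\eta L$ and $k^*(S+1)\le(1-\eta)k$, then Algorithm 1 fails to be $(\epsilon,\delta)$-private at some databases with arbitrarily large $\sigma_S$.*

*(b) If $k\ge CL$ and $2\le S\le n/2$, then it fails to be $(\epsilon,\delta)$-private at some database with $\sigma_S=c\sqrt{kL}/\epsilon$.*

**Proof:** Appendix G. □

### 5.3 Discussion

*The decoder matters.* Suppose we minimize $\|z\|_p$ for some $1<p<\infty$, and let $x\ne0$. Almost surely $z\ne0$, and the gradient $w$ of the norm at $z$ lies in the row space of $A$. Therefore $\langle w,x\rangle=\langle w,z\rangle=\|z\|_p>0$. Anyone can compute $w$ from $z$, and this identity cannot hold for both $x$ and $(1+t)x$ with $t>0$. These two inputs are thus distinguished with certainty, however small $t$ is. The $\ell_1$ decoder escapes because $z$ determines only $k$ entries of its certificate.

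*The matrix matters.* It must stay secret, since $\Phi D^*=\Phi D$. It also cannot be replaced by the Bernoulli matrix of [1]. In the standard basis, that matrix gives a rational vertex solution for every integer database. For the neighbor obtained by adding $1/\sqrt2$ to one entry, no feasible vector is rational. Our theorems are statements about exact real arithmetic.

*The parameter $\delta$ is needed.* We always have $\|z\|_1\le\|x\|_1$. Take a neighbor with $\|x'\|_1>\|x\|_1$. With positive probability, the first row of $A$ is so close to $\operatorname{sign}(x')$ that every vector feasible for $x'$ has $\ell_1$ norm greater than $\|x\|_1$.

## 6 Arbitrary Databases

### 6.1 Mechanism Design

The tail in Lemma 4 need not be secret or random, so the curator can supply it.

**Algorithm 2: Padded Compressive Mechanism**

**Input:** $D$, $\Psi$, $k$, $\epsilon$ and $\delta$.

1. Form $\bar x$ by appending to $x=\Psi^\top D$ exactly $4k$ entries equal to $\beta=C\sqrt L/\epsilon$.
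2. Run Algorithm 1 on $\bar x$ in the standard basis.
3. Keep the first $n$ entries of the result, multiply by $\Psi$, and publish.

### 6.2 Analysis

**Theorem 3.** *Let $CL\le k\le n/4$. Algorithm 2 is $(\epsilon,\delta)$-differentially private. If $1\le S\le n$ and $4S\ln(2en/S)\le k$, then with probability at least $1-\delta$,*
$$\|D-D^*\|=O\big(\sigma_S(x)+\sqrt{kL}/\epsilon\big).$$

**Proof:** The padded dimension is at most $2n$, so $L$ at most doubles. Removing $2k$ entries of $\bar x$ leaves at least $2k$ padding entries, so $\sigma_{2k}(\bar x)\ge\beta\sqrt{2k}$. By (1), $k^*(2k)\ge2k$. Lemma 4 with $\eta=1/2$ therefore applies at every input.

For the error, (1) gives $k^*(S)\le k/2$ in the padded dimension. Apply Lemma 5 and the bound $\sigma_S(\bar x)\le\sigma_S(x)+2\beta\sqrt k$. □

### 6.3 Discussion

The term $\sqrt{kL}/\epsilon$ improves on the term $k/\epsilon$ of [1] at the price of $\delta>0$. Adding Gaussian noise to the samples would give a similar improvement. Theorem 3 shows that the randomness already present in compression achieves it.

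The padding can also be skipped when it is unnecessary. Let $\sigma_0=\beta\sqrt{2k}$. Run Algorithm 1 if $\sigma_{2k}(x)+\mathrm{Lap}(1/\epsilon)\ge\sigma_0+L/\epsilon$, and Algorithm 2 otherwise. The test is $\epsilon$-differentially private. If $\sigma_{2k}(x)\ge\sigma_0$, both branches are private at $D$. If not, the first branch has probability at most $\delta$. The combination is therefore $(2\epsilon,2\delta)$-differentially private on all inputs. When $\sigma_{2k}(x)\ge\sigma_0+2L/\epsilon$, its output equals that of ordinary compressive sensing with probability at least $1-\delta$.

## 7 Concluding Remarks

The reconstruction error of basis pursuit provides differential privacy, and it begins to do so at the sparsity where exact recovery ends.

Several questions remain. We have not optimized $C_\eta$, and practical use would require explicit constants and a finite-precision analysis. Lemma 2 may allow the privacy loss to be computed numerically. It would be interesting to know whether greedy decoders are private, and whether a fast structured matrix with continuous entries can replace the Gaussian one. Finally, our guarantee covers one release per matrix. It does not cover the continual mechanism of [1], which reuses columns over time.

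## References

[1] Y. D. Li, Z. Zhang, M. Winslett, Y. Yang. Compressive mechanism: utilizing sparse representation in differential privacy. arXiv:1107.3350, 2011.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[3] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*, 2006.

[4] S. Zhou, K. Ligett, L. Wasserman. Differential privacy with compression. *ISIT*, 2009.

[5] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

[6] O. Sheffet. Old techniques in differentially private linear regression. *ALT*, 2019.

[7] O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, A. C. Wilson. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603.

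[8] A. Smith, S. Song, A. Thakurta. The Flajolet–Martin sketch itself preserves differential privacy: private counting with minimal space. *NeurIPS*, 2020.

[9] T. Li, Z. Liu, V. Sekar, V. Smith. Privacy for free: communication-efficient learning with differential privacy using sketches. arXiv:1911.00972.

[10] S. Das, A. Dasgupta. Private sparse sketches for linear regression. arXiv:2511.07365.

[11] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. *SODA*, 2023.

[12] A. Sakata, H. Tanzawa. Privacy-accuracy trade-offs in high-dimensional LASSO under perturbation mechanisms. arXiv:2603.26227.

[13] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

[14] C. Dwork, J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

[15] D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

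[16] M. Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666.

[17] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[18] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[19] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 2010.

[20] D. Donoho, A. Maleki, A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.

[21] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory*, 2012.

[22] L. Miolane, A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. arXiv:1811.01212.

[23] Y. Li, Y. Wei. Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502.

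[24] Q. Zhou. Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.*, 2014.

[25] K. Ewald, U. Schneider. On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions. arXiv:1708.09608.

[26] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix A. Proof of Lemma 1

Almost surely, any $k$ columns of $A$ are linearly independent, and no vector in the row space has $k+1$ entries of modulus one.

By linear programming duality, a feasible $z$ is optimal if and only if some $v$ in the row space satisfies $\|v\|_\infty\le1$ and $\langle v,z\rangle=\|z\|_1$. The same $v$ then certifies every minimizer. All minimizers are thus supported on the at most $k$ indices where $|v_j|=1$, which gives uniqueness.

The optimal value is a seminorm of $x$, hence continuous. If $x_i\to x$, every limit point of the corresponding minimizers is therefore the minimizer for $x$. The minimizers are bounded, so they converge.

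Let $x$ be generic and $|I|=k-1$. The vector $A_{I^c}x_{I^c}$ is a nondegenerate Gaussian independent of $A_I$, so almost surely it lies outside the column span of $A_I$. Hence no feasible vector has fewer than $k$ nonzero entries. The claims about $T$ and $v$ follow.

## Appendix B. Proof of Lemma 2

Fix $T$ and $s$. For almost every $A$, define
$$\xi=A_{T^c}b/\|b\|,\qquad y=A_T^{-1}\xi,\qquad h_T=\|b\|y,\qquad\ell=A_T^{-\top}s,\qquad u=A_{T^c}^\top\ell .$$
By Appendix A, up to a null set, the support and signs are $(T,s)$ exactly when $\operatorname{sign}(x_T+h_T)=s$ and $\|u\|_\infty<1$. On that event these definitions agree with those of Section 5.2. It therefore suffices to find the unrestricted law of $(h_T,u)$. Write $c_m=\Gamma(\frac{m+1}2)\pi^{-(m+1)/2}$.

**The law of $h_T$.** The matrix $B=[A_T,\xi]$ is a $k\times(k+1)$ standard Gaussian matrix. Its kernel is a uniformly random line, spanned by $(y,-1)$. So $y$ has the Cauchy density $c_k(1+\|y\|^2)^{-(k+1)/2}$. Since $\|h\|^2=\|h_T\|^2+\|b\|^2$, the density of $h_T$ is
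$$c_k\|b\|\,\|h\|^{-k-1}.$$

**The law of $\|\ell\|$ given $y$.** Write $B=W^{1/2}Q$, where $W=BB^\top$ and $Q$ has orthonormal rows. The matrices $W$ and $Q$ are independent, by invariance of $B$ under right multiplication by orthogonal matrices. Both $y$ and
$$w:=B^\top\ell=(s,\langle s,y\rangle)$$
are functions of $Q$. Moreover, $\ell=W^{-1/2}Qw$ and $\|Qw\|=\|w\|$.

For a fixed unit vector $\omega$, the variable $1/(\omega^\top W^{-1}\omega)$ is distributed as the squared distance from one row of $B$ to the span of the other $k-1$ rows in $\mathbb R^{k+1}$. This is chi-squared with two degrees of freedom. Given $y$, the norm $\|\ell\|$ is thus distributed as $\|w\|/\chi_2$, where $\chi_2$ is a chi variable with two degrees of freedom.

**The law of $u$ given $y$.** The component of $u$ along $b/\|b\|$ is $\langle s,y\rangle$, so $u\in H$. The restriction of $A_{T^c}$ to $b^\perp$ is independent of $B$. Hence the component $u^\perp\in b^\perp$ is distributed as $\|w\|G/\chi_2$, with $G$ an independent Gaussian vector of dimension $d-1$. This multivariate $t$ law has density
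$$\pi c_d\,\|w\|^2\big(\|w\|^2+\|u^\perp\|^2\big)^{-(d+1)/2}=\pi c_d\,\frac{J}{\|b\|^2}\,\|v\|^{-d-1}$$
with respect to surface measure. Multiplying the two densities gives the lemma, because surface measure is $\|b\|\nu$.

## Appendix C. Proof of Lemma 3

Given $h$, the density of $\alpha$ is
$$\frac{\|h\|^{k+1}\alpha^ke^{-\alpha^2\|h\|^2/2}}{2^{(k-1)/2}\,\Gamma(\frac{k+1}2)},$$
and the density of $\lambda$ given $v$ is analogous. By (2), $\|g\|^2=\alpha^2\|h\|^2+\lambda^2\|v\|^2$. Lemma 2 therefore shows that, for each $(T,s)$, the law of $(\alpha,\lambda,z_T,u)$ is
$$2J\,\alpha^k\lambda^d\,\varphi(g)\;d\alpha\,d\lambda\,dz_T\,\nu(du).\tag{3}$$

We now thicken the hyperplane. Let $\omega$ be independent and uniform on $[0,1/n]$. Extend $s$ by zeros and put $\tilde g=g+\omega s$. Then $\|\tilde g-g\|\le n^{-1/2}$ and $\tilde g_{T^c}=g_{T^c}$. On $T$ we have $\alpha x_j+\tilde g_j=\alpha z_j+(\lambda+\omega)s_j$, so $V(\tilde g)=v$. In particular, $(\alpha,\lambda,\tilde g)$ determines $(T,s)$.

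Fix $\alpha,\lambda,T,s$ and put $\tilde z_T=z_T+\omega s/\alpha$. Then
$$\langle s,\tilde z_T-x_T\rangle-\langle b,u\rangle=k\omega/\alpha .$$
The map $(z_T,u,\omega)\mapsto(\tilde z_T,u)$ is thus injective. Slicing $u$-space into hyperplanes orthogonal to $b$ gives $d\tilde z_T\,du=(k/\alpha)\,d\omega\,dz_T\,\nu(du)$. Also $d\tilde g=\alpha^k\lambda^d\,d\tilde z_T\,du$. By (3), the triple $(\alpha,\lambda,\tilde g)$ has density $2n\alpha J\varphi(g)/k$ on its range.

Except with probability $e^{-n}$, both $\chi$ and $\chi'$ are at most $3\sqrt n$. On this event:

- $\|g\|\le5\sqrt n$, and hence $\varphi(g)\le e^6\varphi(\tilde g)$;
- $\lambda\le3\sqrt n$, because $\|v\|\ge1$;
- $\alpha|x_j|\le\alpha\|h\|\le3\sqrt n$ for every $j\notin T$.

In addition, $J=k\|b\|^2+\langle b,u\rangle^2\le n\|b\|^2$. So on this event the density is at most
$$2e^6n^2\Big(\sum_{j=1}^n\alpha x_j^2\,\mathbf 1\{\alpha|x_j|\le3\sqrt n\}\Big)\,\mathbf 1\{\lambda\le3\sqrt n\}\;\varphi(\tilde g).$$
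Each summand has integral $9n/2$ over $\alpha>0$. The factor in front of $\varphi(\tilde g)$ therefore has total integral at most $Cn^5$. Integrating over $\mathcal B$ proves the lemma.

## Appendix D. More on the Gaussian Comparison

This appendix collects estimates used in the remaining proofs. Let $x$ be generic. We assume $n\ge3L$, which follows from the hypotheses of each result proved below.

Call a property of $(\alpha,\lambda,w)$ *typical* if, for every fixed $\alpha$ and $\lambda$, it fails at $w=G$ with probability at most $e^{-C_0L}$. We choose the absolute constant $C_0$ so that, by Lemma 3, a typical property fails at $w=\tilde g$ with probability at most $\delta/10$.

The map $U(w)=w-\lambda V(w)$ is 1-Lipschitz, and $\|U(g)\|=\alpha\|h\|=\chi$. Put
$$R=R(\alpha,\lambda)=\mathbb E_G\|U(G)\|^2 .$$
Fix a vector $y\in\mathbb R^n$. By Gaussian concentration, the following three properties are typical:
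$$\big|\,\|U(w)\|-\sqrt R\,\big|\le C\sqrt L,\qquad\|w\|_\infty\le C\sqrt L,\qquad|\langle w,y\rangle|\le C\sqrt L\,\|y\| .$$
They pass from $\tilde g$ to $g$ with a larger $C$. Also $|\chi-\sqrt k|\le C\sqrt L$ except with probability $\delta/10$. Hence, with probability at least $1-4\delta/10$,
$$|\chi-\sqrt k|+|\sqrt R-\sqrt k|+\|g\|_\infty\le C\sqrt L,\qquad|\langle g,y\rangle|\le C\sqrt L\,\|y\|.\tag{4}$$
Since $\lambda v=g-\alpha h$, these bounds imply
$$\lambda|\langle v,y\rangle|\le C\sqrt{k+L}\,\|y\|.\tag{5}$$

Next we bound $R$ from below. For $\mu\in\mathbb R$, let $V_\mu$ be $(\mu+G)/\lambda$ clipped to $[-1,1]$, and put
$$p(\mu)=\mathbb E(1-V_\mu^2),\qquad q(\mu)=\Pr(|V_\mu|<1),\qquad\rho(\mu)=\mathbb E(G-\lambda V_\mu)^2 .$$
Then $R=\sum_j\rho(\alpha x_j)$. Gaussian integration by parts gives $\mathbb E[G\lambda V_\mu]=q(\mu)$, so
$$\rho=1+\lambda^2-\lambda^2p-2q .$$

Both $p$ and $q$ are nonincreasing in $|\mu|$, being mixtures of the functions $\Pr(|\mu+G|<t)$. Thus $\rho(\mu)\ge\rho(0)=r(\lambda)$. The Gaussian density is less than $1/2$, so $q\le\lambda$. For the same reason, and by Markov's inequality,
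$$q\le\Pr\big(1-V_\mu^2>\sqrt p\big)+\Pr\big(1-\sqrt p\le|V_\mu|<1\big)\le(1+\lambda)\sqrt p .$$
Using $\lambda^2+2\lambda+2\le3(1+\lambda^2)$, we conclude that
$$\rho(\mu)\ge r(\lambda)\ge1-2\lambda,\qquad\rho(\mu)\ge\big(1-3\sqrt{p(\mu)}\big)(1+\lambda^2).\tag{6}$$

## Appendix E. Proof of Lemma 4

Let $x'=x+\Delta$ with $\|\Delta\|\le1$, and write $\sigma=\sigma_S(x)$. We prove that
$$\Pr\nolimits_x(z\in E)\le e^\epsilon\Pr\nolimits_{x'}(z\in E)+\delta$$
for every Borel set $E$. The reverse inequality follows after doubling $C_\eta$, since $\sigma_S(x')\ge\sigma-1\ge\sigma/2$.

We may assume that $x$ and $x'$ are generic. Indeed, the inequality for all Borel sets is equivalent to the same inequality for expectations of all continuous functions with values in $[0,1]$. That form passes to limits by Lemma 1.

Constants in $O(\cdot)$ depend only on $\eta$. Put
$$\theta=\sqrt{k+L}\,/\,\sigma .$$
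By hypothesis $\theta\sqrt L\le\epsilon/C_\eta$, so $\theta$ is as small as we need.

**Step 1: a direction along the tail.** Order the coordinates so that $|x_1|\ge\dots\ge|x_n|$, and let $m$ be the $S$-th largest modulus. Let $S'=\lceil(1-\eta/4)S\rceil$. Define $\bar a_j=\operatorname{sign}(x_j)\min\{|x_j|,m\}$ for $j\ge S'$, and $\bar a_j=0$ otherwise. Then $\|\bar a\|\ge\sigma$, and at least $\eta S/4$ entries of $\bar a$ have the maximal modulus $m$. So the unit vector $a=\bar a/\|\bar a\|$ satisfies
$$a_j^2\le\frac4{\eta S},\qquad a_jx_j\ge\sigma a_j^2\qquad\text{for all }j.\tag{7}$$
Define
$$N=\sum_{j\notin T}a_jx_j(1-v_j^2),\qquad Y=\sum_{j\notin T}a_j\big[\lambda g_j(1-v_j^2)+2v_j\big].$$

**Step 2: a good event.** Let $\zeta=(\eta/12)^2$. We claim that, with probability at least $1-\delta$, the bounds (4) and (5) hold with $y=\Delta$, and
$$\lambda\ge\eta/4,\qquad N\ge\zeta\sigma/2,\qquad|Y|=O(\lambda\sqrt L).\tag{8}$$

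Since $k^*(S)\ge S\ge C_\eta L$, the bound (4) gives $R\le(1-\eta/2)k^*(S)$. By (1) and (6),
$$n(1-2\lambda)\le R\le(1-\eta/2)n,$$
so $\lambda\ge\eta/4$.

Next, $p(\alpha x_j)\ge\zeta$ for all $j\ge S'$. Otherwise, by monotonicity, $p(\alpha x_j)<\zeta$ for all $j\le S'$. Then (6) would give
$$R\ge(1-\eta/4)S'(1+\lambda^2)+(n-S')r(\lambda)\ge(1-\eta/4)^2k^*(S)>(1-\eta/2)k^*(S),$$
a contradiction. This is where the recovery threshold enters.

By Hoeffding's inequality and (7), the property
$$\sum_ja_j^2\big(1-V_j(w)^2\big)\ge\sum_ja_j^2\,p(\alpha x_j)-\zeta/2$$
fails at $w=G$ with probability at most $\exp(-\zeta^2\eta S/8)$. It is therefore typical. At $w=\tilde g$ it gives $\sum_ja_j^2(1-v_j^2)\ge\zeta/2$, and then (7) gives $N\ge\zeta\sigma/2$.

Finally, consider
$$\sum_ja_j\Big[\lambda w_j\big(1-V_j(w)^2\big)+2V_j(w)\mathbf 1\{|V_j(w)|<1\}\Big].$$
At $w=G$ the brackets are independent. They have mean zero by Gaussian integration by parts, and their moduli are at most $\lambda|G_j|+2$. By the sub-Gaussian Hoeffding inequality, it is typical that the sum has modulus at most $C(1+\lambda)\sqrt L$. At $w=\tilde g$ the sum equals $Y$.

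The failure probabilities add up to at most $6\delta/10$, which proves the claim. Call a configuration $(T,s,\alpha,\lambda,z_T,u)$ *good* if it satisfies (4), (5) and (8). By Cauchy–Schwarz, $\|h\|\ge\|b\|\ge N$. Every good configuration therefore satisfies
$$\alpha=\chi/\|h\|=O(\theta),\qquad1/\|b\|\le1/N=O(\theta).\tag{9}$$

**Step 3: moving the certificate.** Fix $T,s,\alpha,\lambda,z_T$. Let $b',H',\nu',J'$ be the objects of Section 5.2 for the input $x'$ and the same $z$. For good $u\in H$, let $v(t)$ solve
$$\dot v_j=a_j(1-v_j^2),\qquad v(0)=v .$$
The entries on $T$ stay fixed, and the others stay in $(-1,1)$. For $j\notin T$,
$$\frac{d}{dt}\ln\big(1-v_j(t)^2\big)=-2a_jv_j(t).\tag{10}$$

Let $f(t)=\langle x',v(t)\rangle-\|z\|_1$. By (2), $f(0)=\langle\Delta,v\rangle$, and $f(t)=0$ exactly when $v(t)_{T^c}\in H'$. Every $a_jx_j$ is nonnegative, and $\sum_j|a_j\Delta_j|\le1$. So (10) gives
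$$Ne^{-2|t|}-1\le\dot f(t)\le Ne^{2|t|}+1.\tag{11}$$
In particular, $\dot f\ge N/2$ on $[-1/4,1/4]$. By (5) and (8), $|f(0)|/N=O(\theta/\lambda)$. Hence $f$ has a unique zero $\kappa$ in $(-1/4,1/4)$, and
$$(1+\lambda)|\kappa|=O(\theta).\tag{12}$$

Put $v'=v(\kappa)$ and $u'=v'_{T^c}$. By the implicit function theorem, the map $u\mapsto u'$ extends smoothly to a neighborhood of the good set in $H$. It is injective, because $\langle x,v(t)\rangle$ is strictly increasing along the whole trajectory, which therefore meets $H$ only once.

The Jacobian of this map, from $\nu$ to $\nu'$, is
$$\frac{N}{\dot f(\kappa)}\prod_{j\notin T}\frac{1-v_j'^2}{1-v_j^2}.\tag{13}$$
To see this, let $X(u)=(a_j(1-u_j^2))_{j\notin T}$ be the vector field. Take tangent vectors of $H$ that span unit $\nu$-volume. Together with $X(u)$, they span $d$-dimensional volume $\langle b,X(u)\rangle=N$. The flow for the fixed time $\kappa$ multiplies this volume by the product in (13), and carries $X(u)$ to $X(u')$. The dependence of $\kappa$ on $u$ only adds multiples of $X(u')$ to the images of the tangent vectors, which does not change the volume. Dividing by $\langle b',X(u')\rangle=\dot f(\kappa)$ gives the $\nu'$-volume of these images.

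**Step 4: comparing densities.** For the input $x'$, the moved configuration has
$$g'=\alpha(z-x')+\lambda v'=g-\alpha\Delta+\lambda(v'-v).$$
Take the density (3) for $x'$ at the moved configuration, multiply it by (13), and divide by the density for $x$ at the original configuration. The logarithm of this ratio is
$$\ln\frac{J'}J+\ln\frac N{\dot f(\kappa)}+\alpha\langle g,\Delta\rangle-\frac{\|g'-g\|^2}2+\Big[\sum_{j\notin T}\ln\frac{1-v_j'^2}{1-v_j^2}-\lambda\langle g,v'-v\rangle\Big].$$
We bound the five terms in turn.

1. We have $|\sqrt{J'}-\sqrt J|\le(k\|\Delta_{T^c}\|^2+\langle s,\Delta_T\rangle^2)^{1/2}\le\sqrt k$ and $\sqrt J\ge\sqrt k\|b\|$. The first term is $O(\theta)$ by (9).
2. The second term is $O(|\kappa|+1/N)=O(\theta)$, by (9), (11) and (12).
3. The third term is $O(\theta\sqrt L)$, by (4) and (9).
4. The fourth term is $O(\theta^2)$, because $\|g'-g\|\le\alpha+\lambda|\kappa|$.
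5. For $j\notin T$, Taylor's theorem and (10) give
$$v_j'-v_j=\kappa a_j(1-v_j^2)+O(\kappa^2a_j^2),\qquad\ln\frac{1-v_j'^2}{1-v_j^2}=-2\kappa a_jv_j+O(\kappa^2a_j^2).$$
So the bracket equals $-\kappa Y+O\big(\kappa^2(1+\lambda\|g\|_\infty)\big)$. This is $O(\theta\sqrt L)$, by (4), (8) and (12).

The logarithm thus has modulus $O(\theta\sqrt L)$, which is at most $\epsilon$ when $C_\eta$ is large. The map is injective and leaves $z$ unchanged. Changing variables in $u$, integrating over $\alpha,\lambda,z_T$, and summing over $T,s$ gives
$$\Pr\nolimits_x(z\in E\text{ and the configuration is good})\le e^\epsilon\Pr\nolimits_{x'}(z\in E).$$
Together with Step 2, this proves the lemma.

## Appendix F. Proof of Lemma 5

By the continuity in Lemma 1, we may assume that $x$ is generic. Let $I$ be the support of $x_S$, and put $\tau=x-x_S$ and $\sigma=\|\tau\|$. Constants in $O(\cdot)$ depend only on $\eta$.

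Choose $t_0$ at which the expression defining $k^*(S)$ is at most $(1-3\eta/4)k$. Let
$$t=\min\Big\{t_0,\ \sqrt{2\ln\big(4n/(\eta k)\big)}\Big\}.$$
Since $r(t)\le e^{-t^2/2}$, in either case
$$S(1+t^2)+(n-S)r(t)\le(1-\eta/2)k .$$

For $w\in\mathbb R^n$, define $w^\circ$ as follows. On $I$, let $w^\circ_j=t\operatorname{sign}(x_j)$. Off $I$, let $w_j^\circ$ be $w_j$ clipped to $[-t,t]$. The maps $w\mapsto w^\circ$ and $w\mapsto w-w^\circ$ are 1-Lipschitz. Moreover, $\mathbb E\|G-G^\circ\|^2\le(1-\eta/2)k$ and $\mathbb E\langle G^\circ,\tau\rangle=0$. Arguing as in Appendix D, with probability at least $1-\delta$ we have (4) and (5) for $y=\tau$, together with
$$\|g-g^\circ\|\le\sqrt{(1-\eta/2)k}+C\sqrt L,\qquad|\langle g^\circ,\tau\rangle|\le C\sqrt L\,\sigma .$$

Since $\|g^\circ\|_\infty\le t$ and $\|v\|_\infty\le1$,
$$\langle g^\circ,z\rangle\le t\|z\|_1=t\langle v,z\rangle,\qquad\langle g^\circ,x_S\rangle=t\|x_S\|_1\ge t\langle v,x_S\rangle .$$
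Using (2) and $h=z-x_S-\tau$, we obtain
$$\langle g^\circ,h\rangle=\langle g^\circ-tv,h\rangle\le\langle tv-g^\circ,\tau\rangle .$$
On the other hand, $\langle g,h\rangle=\alpha\|h\|^2=\chi\|h\|$. Therefore
$$\big(\chi-\|g-g^\circ\|\big)\,\|h\|\le t|\langle v,\tau\rangle|+C\sqrt L\,\sigma.\tag{14}$$
Because $k\ge C_\eta L$, the first factor on the left is at least $\eta\sqrt k/8$.

It remains to show that $t|\langle v,\tau\rangle|=O(\sqrt k\,\sigma)$. By (4) and (6), $nr(\lambda)\le R\le2k$. Also
$$r(\lambda)\ge\Pr(\lambda+1\le|G|\le\lambda+2)\ge\tfrac12e^{-(\lambda+2)^2/2}.$$
Hence $n/k\le4e^{(\lambda+2)^2/2}$, and so $t=O(1+\lambda)$. If $\lambda\ge1$, the required bound follows from (5). If $\lambda<1$, then $t=O(1)$ and $n=O(k)$, and it follows from $\|v\|\le\sqrt n$.

By (14), $\|D-D^*\|=\|h\|=O(\sigma)$.

## Appendix G. Proof of Theorem 2

In both parts $n\ge k$ exceeds a large constant, so $\delta\le1/n$ is small.

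(a) Let $x$ have $S+1$ equal, arbitrarily large entries and no other nonzero entry. Let $x'\ne x$ be a neighbor with the same support. By Lemma 5, each is recovered exactly with probability at least $1-\delta$. Privacy for the set $\{x\}$ would give $1-\delta\le(e^\epsilon+1)\delta$, which is false.

(b) Let $\sigma=c\sqrt{kL}/\epsilon$ and $\beta=\sigma/\sqrt{n-S}$. For a large $M$ and integers $i\ge0$, put
$$x^{(i)}=(M+i,\ M,\ \beta,\dots,\beta).$$
Consecutive vectors are neighbors. Each has $\sigma_S(x^{(i)})=\sigma$ and $\sigma_2(x^{(i)})\le\sqrt2\,\sigma$.

By (1), $k^*(2)\le k/2$. Lemma 5 and (4) show that on input $x^{(i)}$, with probability at least $1-2\delta$,
$$\|h\|\le C\sigma,\qquad\chi\ge\sqrt k/2,\qquad\|g\|_\infty\le C\sqrt L .$$
If $M>C\sigma$, then $z_1,z_2>0$ on this event, so $v_1=v_2=1$. Consequently, for an absolute constant $C_1$,
$$|z_1-z_2-i|=|h_1-h_2|=|g_1-g_2|/\alpha\le C_1\sigma\sqrt{L/k}.$$
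Choose $c=1/(16C_1)$, so that the right side equals $L/(16\epsilon)$.

Let $m=\lfloor L/(8\epsilon)\rfloor+1$. The event $|z_1-z_2|\le L/(16\epsilon)$ has probability at least $1-2\delta$ on input $x^{(0)}$, and at most $2\delta$ on input $x^{(m)}$. If the mechanism were private at all of $x^{(0)},\dots,x^{(m)}$, chaining the inequalities would give
$$1-2\delta\le e^{m\epsilon}(m+2)\delta .$$
The hypothesis $\delta\le\epsilon^2/n$ gives $L\le2\ln(1/\delta)$ and $1/\epsilon\le\delta^{-1/2}$. The right side is therefore $O(\delta^{1/4}\ln(1/\delta))$, a contradiction for small $\delta$.
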